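\documentclass{svjour3}
\smartqed
\usepackage{amssymb,stmaryrd,mathrsfs,mathtools}

\newcommand{\E}{\mathscr{E}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Uad}{\mathbb{U}_{\textup{ad}}}
\newcommand{\So}{\mathcal{S}}
\newcommand{\ysf}{\mathsf{y}}
\newcommand{\psf}{\mathsf{p}}
\newcommand{\usf}{\mathsf{u}}
\newcommand{\fsf}{\mathsf{f}}
\newcommand{\asf}{\mathsf{a}}
\newcommand{\bbsf}{\mathsf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\smallskip\noindent\framebox{Step #1.}\ }
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{The sharp power of the control cost in a maximum--norm a posteriori estimate for an optimal control problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The control cost in maximum--norm a posteriori estimates}
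\institute{}
\maketitle

\begin{abstract}
We consider linear finite elements for box-constrained distributed control of the Poisson equation on a Lipschitz polytope in two or three dimensions, with control cost $\lambda\in(0,1]$. The reliability constant of the residual max-norm estimator is shown to be at most of order $\lambda^{-1}\ell_\T+\lambda^{-4/3}(1+|\log\lambda|)$, where $\ell_\T$ is the usual mesh logarithm. The earlier proof gives $\lambda^{-2}\ell_\T$. Nothing is assumed about the active sets. If the lower control bound is zero, $\lambda$ is small and the mesh is quasi-uniform with $h\le\lambda^4$, then suitable data attain the new bound up to the factor $1+|\log\lambda|$.
\keywords{Control constraints \and Tikhonov parameter \and A posteriori error analysis \and Maximum--norm \and Biharmonic operator}
\subclass{49M25 \and 65N15 \and 65N30 \and 35J40}
\end{abstract}

\section{Introduction}

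Throughout, $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded Lipschitz polytope, which need not be convex. Fix $\fsf,\ysf_\Omega\in L^2(\Omega)$, a control cost $\lambda\in(0,1]$ and real numbers $\asf<\bbsf$. The problem under study is to minimize
\begin{equation}\label{cost}
J(\ysf,\usf)=\frac12\|\ysf-\ysf_\Omega\|_{L^2(\Omega)}^2+\frac\lambda2\|\usf\|_{L^2(\Omega)}^2
\end{equation}
over all pairs that satisfy
\begin{equation}\label{state}
-\Delta\ysf=\fsf+\usf\ \text{ in }\Omega,\quad \ysf=0\ \text{ on }\partial\Omega,\quad
\usf\in\Uad:=\{v\in L^2(\Omega):\asf\le v\le\bbsf\text{ a.e.}\}.
\end{equation}

Residual max-norm estimators for the Poisson equation were developed in \cite{Nochetto,DDP,DK}. Allendes, Ot\'arola, Rankin and Salgado \cite{AORS} carried them over to \eqref{cost}--\eqref{state}. Their Theorem~1 bounds the max-norm error in state, adjoint state and control by $C\ell_\T\E$, where $\E$ is a computable estimator and $\ell_\T$ is logarithmic in the smallest element size. The constant $C$ depends on $\lambda$, and following their proof gives $C=O(\lambda^{-2})$. Since $\lambda$ is often small, this dependence decides how much a computed value of $\E$ says about the error. For energy-type norms it was studied by Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW}, who improved on \cite{KRS} and obtained a gap of order $\lambda^{-1/2}$ between the upper and lower bounds for a rescaled error. A posteriori bounds for bang-bang problems, under structural assumptions on the solution, can be found in \cite{Fuica,FJ}. We know of no work that identifies the dependence on $\lambda$ in the max-norm.

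We do so here, up to the factor $\ell_\lambda=1+|\log\lambda|$. For the scheme, error norm and estimator of \cite{AORS}, and on every shape regular mesh, Theorem~\ref{th:rel} gives
\begin{equation}\label{intro}
\|(e_{\bar\ysf},e_{\bar\psf},e_{\bar\usf})\|_\Omega
\le C\big(\lambda^{-1}\ell_\T+\lambda^{-4/3}\min\{\ell_\T,\ell_\lambda\}\big)\,\E ,
\end{equation}
where $C$ depends only on $\Omega$ and the shape regularity. Conversely, let $\asf=0$, let $\lambda$ be small and let the mesh be quasi-uniform with $h\le\lambda^4$. Theorem~\ref{th:sharp} shows that no constant of smaller order than $\lambda^{-1}\ell_\T+\lambda^{-4/3}$ is then valid for all data. Thus $4/3$ is the best exponent in both dimensions. Whether $\ell_\lambda$ can be removed is left open.

The proof rests on an $L^1$ bound for the Green's function of $\Delta^2+V$ that is uniform over all measurable potentials $0\le V\le\lambda^{-1}$. An energy estimate alone would give $\lambda^{-3/2}$ in \eqref{intro}. We reach $\lambda^{-4/3}$ by means of a nonlinear coercivity inequality for $\Delta^2$, and a covering argument that deals with reentrant corners and edges. The inequality is modelled on Miranda's observation \cite{Miranda} that $|\nabla P|^2-P\Delta P$ is subharmonic when $P$ is biharmonic in the plane, a property that fails in $\R^3$. Weighted positivity of $\Delta^2$ as a source of uniform bounds is familiar from Mayboroda and Maz'ya \cite{MM}, and our integration by parts is in the spirit of J\"ungel and Matthes \cite{JM}.

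\section{Notation}

We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $q'$ for the conjugate exponent and $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$. Matrices carry the Frobenius norm. The ball $B_\rho(x)$ has center $x$ and radius $\rho$, and $B_\rho=B_\rho(0)$.

The mesh $\T$ is conforming, simplicial and shape regular, and $\V(\T)\subset H_0^1(\Omega)$ consists of the continuous piecewise affine functions that vanish on $\partial\Omega$. With $h_T=\diam T$, set
\[
\ell_\T=1+\Big|\log\min_{T\in\T}h_T\Big|,\qquad \ell_\lambda=1+|\log\lambda|.
\]
Unless stated otherwise, the constant hidden in $\lesssim$ depends only on $\Omega$ and the shape regularity. It never depends on $\lambda$, $\asf$, $\bbsf$ or the data.

Let $\So g\in H_0^1(\Omega)$ solve $-\Delta\So g=g$. There is $\theta\in(\frac12,1)$ such that
\begin{equation}\label{reg}
\|\So g\|_{C^{0,\theta-1/2}(\bar\Omega)}\lesssim\|\So g\|_{H^{1+\theta}(\Omega)}\lesssim\|g\|_2;
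\end{equation}
see \cite[Section 2.4 and Corollary 2.6.7]{Grisvard}. We shall also use that
\begin{equation}\label{layer}
0\le\So\one_A\lesssim R^2\qquad\text{if }A\subset\{x\in\Omega:\dist(x,\partial\Omega)\le R\}.
\end{equation}
Indeed, the maximum $m$ of $\So\one_A$ is attained at some $x$ within distance $R$ of $\partial\Omega$. Since $\Omega$ is Lipschitz, there is a ball $B_{cR}(x')$ outside $\Omega$ with $|x-x'|\le2R$. Let $\psi$ be harmonic in $B_{3R}(x')\setminus\bar B_{cR}(x')$, equal to $0$ on the inner sphere and to $1$ on the outer one. Comparison gives $m\le m\psi(x)+9R^2/(2d)$, and $1-\psi(x)\gtrsim1$.

For $g\in L^2(\Omega)$, let $w_\T\in\V(\T)$ be the Galerkin approximation of $\So g$, and denote by $\llbracket\nabla w_\T\cdot\nu\rrbracket$ the jump of its normal derivative. Put
\[
\eta(g)=\max_{T\in\T}\Big(h_T^{2-d/2}\|g\|_{L^2(T)}+h_T\|\llbracket\nabla w_\T\cdot\nu\rrbracket\|_{L^\infty(\partial T\setminus\partial\Omega)}\Big).
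\]
By \cite[Lemma 4.2]{AORS2},
\begin{equation}\label{poisson}
\|\So g-w_\T\|_\infty\lesssim\ell_\T\,\eta(g).
\end{equation}

Finally, we fix a covering of Whitney type. Let $\Gamma$ be the set of corners of $\Omega$ if $d=2$, and the union of its closed edges if $d=3$. Let $Z=\Gamma$ or $Z=\Gamma\cup\{x_0\}$ with $x_0\in\Omega$. For $R=2^{-j}\diam\Omega$, $j\ge0$, put $U_R=\{x\in\Omega:\dist(x,Z)<2R\}$. As $\partial\Omega$ is flat away from $\Gamma$, the shell $\{x\in\Omega:R/2<\dist(x,Z)\le R\}$ is covered by a family $\mathcal B_R$ of $\lesssim R^{2-d}$ balls $B$, with radii comparable to $R$, such that:
\begin{itemize}
\item the concentric balls $4B$ have bounded overlap and lie in $\{R/4<\dist(\cdot,Z)<2R\}$;
\item each $4B$ lies in $\Omega$, or is centered on $\partial\Omega$ and meets $\Omega$ in a half ball.
\end{itemize}
The constants do not depend on $x_0$. In the case of a half ball, solutions and right hand sides are extended to $4B$ by odd reflection, and potentials by even reflection.

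\section{Optimal control problem}

With $\Pi(t)=\min\{\bbsf,\max\{\asf,t\}\}$, the solution of \eqref{cost}--\eqref{state} and its adjoint state are characterized by
\begin{equation}\label{opt}
\bar\ysf=\So(\fsf+\bar\usf),\qquad\bar\psf=\So(\bar\ysf-\ysf_\Omega),\qquad\bar\usf=\Pi(-\bar\psf/\lambda).
\end{equation}
The scheme of \cite{AORS} takes $\bar\ysf_\T,\bar\psf_\T\in\V(\T)$ with
\begin{equation}\label{disc}
(\nabla\bar\ysf_\T,\nabla w)=(\fsf+\bar\usf_\T,w),\qquad
(\nabla\bar\psf_\T,\nabla w)=(\bar\ysf_\T-\ysf_\Omega,w)\qquad\forall w\in\V(\T),
\end{equation}
and $\bar\usf_\T\in\Uad\cap\V(\T)$ with
\begin{equation}\label{vi}
(\bar\psf_\T+\lambda\bar\usf_\T,\usf_\T-\bar\usf_\T)\ge0\qquad\forall\usf_\T\in\Uad\cap\V(\T).
\end{equation}
This requires $\asf\le0\le\bbsf$. Our upper bounds do not use \eqref{vi}. They hold for any $\bar\usf_\T\in L^\infty(\Omega)$, and so also cover piecewise constant controls and the variational discretization \cite{Hinze}.

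\section{A posteriori error analysis: stability}

In this section $\Lambda>0$ and $V$ is a measurable function with $0\le V\le\Lambda$. Hidden constants depend on neither of them.

Given a function $P$, let $s=|\nabla P|^2$ and $z=P\Delta P$, and define the weight
\[
N=\begin{cases}\frac32s-z,& z\le\frac{15}{16}s,\\[3pt]\frac{135}{256}\,s^2/z,& z>\frac{15}{16}s.\end{cases}
\]
The two expressions agree when $z=\frac{15}{16}s>0$, and
\begin{equation}\label{Nbounds}
\max\{-z,0\}\le N\le\tfrac32s+|z|.
\end{equation}

\begin{lemma}[nonlinear coercivity]\label{le:coer}
If $P\in H_0^2(B_2)\cap W^{4,q}(B_2)$ with $q>3$, then
\[
\int_{B_2}\big(N^2|\Delta P|^2+|\nabla P|^2|\nabla N|^2\big)\lesssim\int_{B_2}N^2P\,\Delta^2P .
\]
\end{lemma}
\begin{proof}
Pointwise computations are made in $\R^3$; for $d=2$ we regard $P$ as independent of $x_3$. Put $v=\Delta P$, $H=D^2P$ and $H_0=H-\frac13vI$. Let $\tau=\frac32$ where $z\le\frac{15}{16}s$ and $\tau=8z/(5s)$ where $z>\frac{15}{16}s>0$, and define
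\[
W=P\nabla v+\frac{1+\tau}5\,v\nabla P-\tau H\nabla P,\qquad \mathcal D=N^2P\Delta v-\Div(N^2W).
\]
On $\{s=0<z\}$ we set $\tau N^2=0$ and $N^2W=0$. Both $N$ and $\tau N^2$ are locally Lipschitz functions of $(s,z)\in[0,\infty)\times\R$, and $P\in C^3(\bar B_2)$. Hence $N^2W\in W^{1,q}(B_2)$. This field vanishes on $\partial B_2$, so that $\int\mathcal D=\int N^2P\Delta^2P$. We claim that
\begin{equation}\label{pointwise}
\mathcal D\gtrsim N^2|H_0|^2+s|\nabla N|^2\qquad\text{a.e. in }B_2.
\end{equation}
Sobolev functions that agree on a set have the same gradient a.e.\ on it, so each region can be treated separately. On $\{s=0<z\}$ both sides vanish a.e. In the other two regions,
\begin{equation}\label{divW}
\Div W-P\Delta v=\frac{6-4\tau}5\nabla P\cdot\nabla v+\frac{1+\tau}5v^2-\tau|H|^2+\nabla\tau\cdot\Big(\frac v5\nabla P-H\nabla P\Big).
\end{equation}

\step1 Let $z\le\frac{15}{16}s$. Then $\nabla N=3H_0\nabla P-P\nabla v$, so $W=\frac32H_0\nabla P-\nabla N$. The right hand side of \eqref{divW} equals $-\frac32|H_0|^2$. Therefore
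\[
\mathcal D=\tfrac32N^2|H_0|^2+2N|\nabla N|^2-3N\,\nabla N\cdot H_0\nabla P .
\]
Here $N\ge\frac9{16}s$, and $|H_0\nabla P|^2\le\frac23|H_0|^2s$ because $H_0$ is symmetric and trace free. With $X=N|H_0|$ and $Y=\sqrt s\,|\nabla N|$ we obtain $\mathcal D\ge\frac32X^2+\frac98Y^2-\sqrt6\,XY$. This form is positive definite, as $6<27/4$.

\step2 Let $z>\frac{15}{16}s>0$, and put
\[
t=\frac zs,\qquad n=\frac{\nabla P}{\sqrt s},\qquad m=Hn\cdot n,\qquad\beta=\frac vt=\frac sP,\qquad\omega=\frac{2\sqrt s\,\nabla N}N .
\]
Differentiating $N=\frac{135}{256}s/t$ and $Pv=ts$ gives
\[
\sqrt s\,\nabla t=t\big(2Hn-\tfrac12\omega\big),\qquad P\nabla v=t\sqrt s\,\big(4Hn-\beta n-\tfrac12\omega\big).
\]
Since $\tau=\frac85t$, it follows that
\[
\nabla P\cdot\nabla v=v\big(4m-\beta-\tfrac12\omega\cdot n\big),\qquad
W=t\sqrt s\,\Big(\tfrac{12}5Hn+\big(\tfrac8{25}v-\tfrac45\beta\big)n-\tfrac12\omega\Big).
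\]
We insert these formulas and \eqref{divW} in $\mathcal D=N^2(P\Delta v-\Div W-\omega\cdot W/\sqrt s)$. With $A=16Hn+(4v-7\beta)n$, the result is
\begin{align*}
\frac{25\,\mathcal D}{tN^2}={}&\tfrac{25}2|\omega|^2-5\,\omega\cdot A+40|H|^2+80|Hn|^2\\
&+112mv-120m\beta-8v^2-37v\beta+30\beta^2 .
\end{align*}
Let $c=Hn-mn$, and let $K$ be the trace free part of the $2\times2$ block of $H$ on $n^\perp$. Then $|Hn|^2=m^2+|c|^2$ and $|H|^2=m^2+2|c|^2+\frac12(v-m)^2+|K|^2$. Completing squares,
\begin{align*}
\frac{25\,\mathcal D}{tN^2}={}&\tfrac12|5\omega-A|^2+32|c|^2+40|K|^2\\
&+\tfrac43(3m+v-\beta)^2+\tfrac16\big(16v^2-38v\beta+25\beta^2\big).
\end{align*}
The last form is positive definite, because $38^2<4\cdot16\cdot25$. The right hand side thus controls $v$ and $\beta$, then $m$, $c$ and $K$, and then $\omega$. As $t>\frac{15}{16}$, we get $\mathcal D\gtrsim N^2(|H|^2+|\omega|^2)$. This completes the proof of \eqref{pointwise}.

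\step3 We have $\Div(\frac23v\nabla P-H_0\nabla P)=\frac23v^2-|H_0|^2$. Multiplying by $N^2$ and integrating by parts,
\[
\frac23\int N^2v^2=\int N^2|H_0|^2-2\int N\nabla N\cdot\Big(\frac23v\nabla P-H_0\nabla P\Big).
\]
By Young's inequality, $\int N^2v^2\lesssim\int(N^2|H_0|^2+s|\nabla N|^2)$. Together with \eqref{pointwise}, this proves the lemma. \qed
\end{proof}

\begin{lemma}[clamped problem]\label{le:clamped}
Let $|r|\le1$ and let $P\in H_0^2(B_2)$ solve $\Delta^2P+VP=Vr$. Then $\|P\|_{H^1(B_2)}\lesssim\Lambda^{1/3}$.
\end{lemma}
\begin{proof}
Since $\Delta^2P$ is bounded, $P\in W^{4,q}(B_2)$ for all $q<\infty$; see \cite[Chapter 2]{GGS}. Let $Y=\int(N^2|\Delta P|^2+s|\nabla N|^2)$. We have $P\Delta^2P=VP(r-P)\le\Lambda\one_{\{|P|<1\}}$, so Lemma~\ref{le:coer} and \eqref{Nbounds} give
\[
Y\lesssim\Lambda\int_{\{|P|<1\}}N^2\lesssim\Lambda\int_{\{|P|<1\}}Ns+\Lambda\int N|\Delta P| .
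\]
If $P_1=\max\{-1,\min\{1,P\}\}$, then
\[
\int_{\{|P|<1\}}Ns=\int N\nabla P\cdot\nabla P_1=-\int P_1\,(N\Delta P+\nabla N\cdot\nabla P)\lesssim Y^{1/2}.
\]
Hence $Y\lesssim\Lambda Y^{1/2}$, that is, $Y\lesssim\Lambda^2$. Where $z<0$ we have $|z|^4=z^2|\Delta P|^2P^2\le N^2|\Delta P|^2P^2$. H\"older's inequality now yields
\[
\int|\nabla P|^2=-\int z\le Y^{1/4}\Big(\int|P|^{2/3}\Big)^{3/4}\lesssim\Lambda^{1/2}\|P\|_{L^2(B_2)}^{1/2},
\]
and Poincar\'e's inequality finishes the proof. \qed
\end{proof}

We turn to weak solutions $G\in H^2_{\rm loc}$ of $\Delta^2G+VG=0$. By interior regularity they are of class $C^3$. For a set $U$ let
\[
E(U)=\int_U\big(|\Delta G|^2+VG^2\big),\qquad M(U)=\int_U|\nabla G|.
\]

\begin{lemma}[local bound]\label{le:local}
If $\Delta^2G+VG=0$ in $B_{2\rho}$, then
\[
\int_{B_\rho}V|G|\lesssim\Lambda^{1/3}\rho^{d-5/3}\Big(\rho^{-d}M(B_{2\rho})+\rho^{1-d/2}E(B_{2\rho})^{1/2}\Big).
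\]
\end{lemma}
\begin{proof}
Rescaling replaces $\Lambda$ by $\rho^4\Lambda$ and reduces the claim to $\rho=1$. Write $E=E(B_2)$ and $M=M(B_2)$. If $\Lambda\le1$, the Cauchy--Schwarz inequality suffices, so let $\Lambda>1$. Take $0\le\zeta\in C_c^\infty(B_{3/2})$ with $\zeta=1$ on $B_{5/4}$. If $G$ has no zero in $B_{3/2}$, then $\int\zeta V|G|=|\int\Delta G\,\Delta\zeta|\lesssim E^{1/2}$, and we are done.

Suppose that $G$ has a zero in $B_{3/2}$, and let $\bar G$ be its mean over $B_2$. Interior regularity and Poincar\'e's inequality give $\|G-\bar G\|_{H^2(B_{3/2})}\lesssim M+E^{1/2}$. Because $H^2\hookrightarrow L^\infty$, the same bound holds for $|\bar G|$, and hence for $\|G\|_{H^2(B_{3/2})}$.

Let $P$ be as in Lemma~\ref{le:clamped} with $r=\one_{B_1}\operatorname{sign}G$. Test its equation with $\chi^4P$, where $\chi\in C_c^\infty(B_2\setminus\bar B_1)$ equals $1$ on $B_{3/2}\setminus B_{5/4}$. Since $V\ge0$, this gives
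\[
\|\Delta P\|_{L^2(B_{3/2}\setminus B_{5/4})}\lesssim\|P\|_{H^1(B_2)}\lesssim\Lambda^{1/3}.
\]
Now test the equation for $P$ with $\zeta G$, test the one for $G$ with $\zeta P$, and subtract:
\[
\int_{B_1}V|G|=\int\Delta P\,(2\nabla\zeta\cdot\nabla G+G\Delta\zeta)-\int\Delta G\,(2\nabla\zeta\cdot\nabla P+P\Delta\zeta).
\]
The right hand side is $\lesssim\Lambda^{1/3}(M+E^{1/2})$. \qed
\end{proof}

Near a strongly reentrant edge, $M$ can be too large for these bounds to be summable. We therefore lower its exponent. The first step below uses the algebraic inequality behind the Stein--Weiss subharmonicity theorem \cite[Chapter VII]{Stein}. The third adapts the classical comparison of Hausdorff measure and capacity \cite[Section 4.7]{EG}.

\begin{lemma}[refined local bound]\label{le:refined}
If $\Delta^2G+VG=0$ in $B_{4\rho}$, and $E=E(B_{4\rho})$ and $M=M(B_{4\rho})$ are finite, then
\[
\int_{B_\rho}V|G|\lesssim\Lambda^{1/3}\Big(\rho^{d/2-2/3}E^{1/2}+\rho^{d/6-4/3}E^{1/6}M^{2/3}\Big).
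\]
\end{lemma}
\begin{proof}
The case $E=0$ is trivial. By scaling and homogeneity we may assume $\rho=E=1$, and by Lemma~\ref{le:local} that $M>10$. We must show that $\int_{B_1}V|G|\lesssim\Lambda^{1/3}M^{2/3}$. In this proof,
\[
k=1/M,\quad w=(k^2+|\nabla G|^2)^{1/2},\quad n=\nabla G/w,\quad H=D^2G,\quad v=\Delta G .
\]

\step1 Since $|n|\le1$, we have $|Hn|\le\sqrt{2/3}\,|H|+|v|/3$. Hence there are $c,C>0$ with
\[
\Div(Hn-vn)=\frac{|H|^2-|Hn|^2+v\,Hn\cdot n-v^2}w\ge\frac{c|H|^2-Cv^2}w .
\]
Multiply by $\zeta^2$, where $\zeta\in C_c^\infty(B_4)$ equals $1$ on $B_2$. Integration by parts and Young's inequality give
\begin{equation}\label{hess}
\int_{B_2}\frac{|H|^2}w\lesssim\int_{B_4}\Big(\frac{v^2}k+w\Big)\lesssim M .
\end{equation}

\step2 Let $\Sigma=\{x\in B_1:|\nabla G(x)|\le k\}$. For $\sigma>0$ put $G_\sigma=\max\{-\sigma,\min\{\sigma,G\}\}$, and take $0\le\chi\in C_c^\infty(B_2)$ with $\chi=1$ on $B_1$. Then
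\[
k\,\big|(B_1\setminus\Sigma)\cap\{|G|<\sigma\}\big|\lesssim\int\chi\,n\cdot\nabla G_\sigma\le\sigma\int|\Div(\chi n)|\lesssim\sigma\Big(1+\int_{B_2}\frac{|H|}w\Big).
\]
By \eqref{hess} and $1/w\le M$, the right hand side is $\lesssim\sigma M$. Where $|G|\ge\sigma$ we use $V|G|\le VG^2/\sigma$. With $\sigma=(\Lambda M^2)^{-1/3}$ we obtain
\[
\int_{B_1\setminus\Sigma}V|G|\lesssim\sigma^{-1}+\Lambda\sigma^2M^2\lesssim\Lambda^{1/3}M^{2/3}.
\]

\step3 It remains to integrate over $\Sigma$. Let $\phi=(kw)^{1/2}$, and let $\mu$ be the measure with density $1+|\nabla\phi|^2+v^2+VG^2$. As $|\nabla\phi|^2\le k|H|^2/w$, estimate \eqref{hess} gives $\mu(B_2)\lesssim1$. For $x\in\Sigma$ define
\[
\mathfrak m(x)=\max_{0<r\le10k}r^{5/3-d}\mu(B_r(x))\gtrsim k^{5/3}.
\]
The density is bounded on $B_2$, so the maximum is attained at some $r_x>0$. Let $r\le10k$. Applying Poincar\'e's inequality on the balls $B_{2^{-j}r}(x)$ and summing over $j\ge0$,
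\[
r^{-d/2}\|\phi-\phi(x)\|_{L^2(B_r(x))}\lesssim\sum_{j\ge0}(2^{-j}r)^{1/6}\,\mathfrak m(x)^{1/2}\lesssim k^{1/6}\,\mathfrak m(x)^{1/2}.
\]
Moreover, $\phi(x)^2\lesssim k^2\lesssim k^{1/3}\mathfrak m(x)$ and $|\nabla G|\le\phi^2/k$. It follows that
\[
r^{-d}M(B_r(x))\lesssim k^{-2/3}\mathfrak m(x),\qquad
r^{1-d/2}E(B_r(x))^{1/2}\lesssim k^{1/6}\mathfrak m(x)^{1/2}\lesssim k^{-2/3}\mathfrak m(x).
\]
With $\rho_x=\min\{r_x,k\}$, Lemma~\ref{le:local} therefore gives
\[
\int_{B_{5\rho_x}(x)}V|G|\lesssim\Lambda^{1/3}M^{2/3}\rho_x^{d-5/3}\,\mathfrak m(x)\le\Lambda^{1/3}M^{2/3}\mu(B_{r_x}(x)).
\]
By Vitali's lemma there are points $x_i\in\Sigma$ such that the balls $B_{\rho_{x_i}}(x_i)$ are disjoint and their fivefold enlargements cover $\Sigma$. The balls $B_{r_{x_i}}(x_i)\subset B_2$ have bounded overlap: those with $r_{x_i}\le k$ are disjoint, and the others have $2k$-separated centers and radii at most $10k$. Summing over $i$ gives $\int_\Sigma V|G|\lesssim\Lambda^{1/3}M^{2/3}$. \qed
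\end{proof}

The space $\mathbb W=\So L^2(\Omega)$ is a Hilbert space with norm $\|\Delta\cdot\|_2$, and it embeds in $C(\bar\Omega)$ by \eqref{reg}. For $x_0\in\Omega$ we may thus define the Green's function $G\in\mathbb W$ by
\begin{equation}\label{green}
(\Delta G,\Delta w)+(VG,w)=w(x_0)\qquad\forall w\in\mathbb W .
\end{equation}

\begin{theorem}[Green's function bounds]\label{th:green}
For all $x_0\in\Omega$ and all measurable $V$ with $0\le V\le\Lambda$,
\[
\|\Delta G\|_2+\|G\|_\infty\lesssim1,\qquad\|VG\|_2\lesssim\Lambda^{1/2},\qquad\|VG\|_1\lesssim\Lambda^{1/3}.
\]
\end{theorem}
\begin{proof}
The choice $w=G$ gives $E(\Omega)\le\|G\|_\infty\lesssim\|\Delta G\|_2$. Hence $E(\Omega)\lesssim1$, and the first two bounds follow.

For the third we use the covering with $Z=\Gamma\cup\{x_0\}$, and we first show that $M(U_R)\lesssim R^{1+\theta}$. By \eqref{reg}, $\nabla G$ has an extension to $H^\theta(\R^d)$ of norm $\lesssim1$. If $d=2$, then $U_R$ lies in a fixed number of discs of radius $2R$, and we apply H\"older's inequality and $H^\theta(\R^2)\hookrightarrow L^{2/(1-\theta)}(\R^2)$. If $d=3$, then $U_R$ lies in a fixed number of cylinders of radius $2R$ and bounded length. We argue in the same way on their cross sections, using $H^\theta(\R^3)\hookrightarrow L^2(\R;H^\theta(\R^2))$.

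For $B\in\mathcal B_R$ we have $\Delta^2G+VG=0$ in $4B$. For a boundary ball this follows by taking for $w$ in \eqref{green} the odd part of a test function. We apply Lemma~\ref{le:refined} on each of the $\lesssim R^{2-d}$ balls and sum by H\"older's inequality, with exponents $(2,2)$ and $(6,6,\frac32)$:
\begin{align*}
\Lambda^{-1/3}\sum_{B\in\mathcal B_R}\int_{B\cap\Omega}V|G|
&\lesssim R^{d/2-2/3}R^{(2-d)/2}+R^{d/6-4/3}R^{(2-d)/6}M(U_R)^{2/3}\\
&\lesssim R^{1/3}+R^{(2\theta-1)/3}.
\end{align*}
Since $\theta>\frac12$, the sum over $R=2^{-j}\diam\Omega$ converges. \qed
\end{proof}

\section{A posteriori error analysis: reliability}

In our notation, the estimator of \cite{AORS} is $\E=(\E_\ysf^2+\E_\psf^2+\E_\usf^2)^{1/2}$ with
\[
\E_\ysf=\eta(\fsf+\bar\usf_\T),\qquad\E_\psf=\eta(\bar\ysf_\T-\ysf_\Omega),\qquad\E_\usf=\|\Pi(-\bar\psf_\T/\lambda)-\bar\usf_\T\|_\infty .
\]
The errors $e_{\bar\ysf}=\bar\ysf-\bar\ysf_\T$, $e_{\bar\psf}=\bar\psf-\bar\psf_\T$ and $e_{\bar\usf}=\bar\usf-\bar\usf_\T$ are measured by
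\[
\|(e_{\bar\ysf},e_{\bar\psf},e_{\bar\usf})\|_\Omega^2=\|e_{\bar\ysf}\|_\infty^2+\|e_{\bar\psf}\|_\infty^2+\|e_{\bar\usf}\|_\infty^2 .
\]
To keep $\ell_\T$ from multiplying $\lambda^{-4/3}$ we need a companion to \eqref{poisson}. It follows from the usual duality argument once the dependence on $q$ is traced.

\begin{lemma}[$L^q$ bound for the Poisson problem]\label{le:Lq}
If $w_\T$ is the Galerkin approximation of $\So g$ and $2\le q<\infty$, then $\|\So g-w_\T\|_q\lesssim q\,\eta(g)$.
\end{lemma}
\begin{proof}
Let $\phi\in L^2(\Omega)$ with $\|\phi\|_{q'}\le1$, and let $w=\So\phi$. Its Scott--Zhang interpolant $I_\T w$ \cite{SZ} satisfies
\[
h_T^{d/2-2}\|w-I_\T w\|_{L^2(T)}+h_T^{-1}\|w-I_\T w\|_{L^1(\partial T)}\lesssim\|D^2w\|_{L^1(\omega_T)},
\]
where $\omega_T$ is the patch around $T$. Galerkin orthogonality and elementwise integration by parts then give $|(\So g-w_\T,\phi)|\lesssim\eta(g)\|D^2w\|_1$. So it suffices to prove that $\|D^2w\|_1\lesssim q$.

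Use the covering with $Z=\Gamma$. On each $4B$, rescaled to unit size, split $w$ into a Newtonian potential and a harmonic function. The Calder\'on--Zygmund constant in $L^{q'}$ is $O(q)$ \cite[Chapter II]{Stein}, so
\[
\|D^2w\|_{L^1(B\cap\Omega)}\lesssim q|B|^{1/q}\|\phi\|_{L^{q'}(4B\cap\Omega)}+R^{-2}\|w\|_{L^1(4B\cap\Omega)},\qquad B\in\mathcal B_R.
\]
Put $\psi_R=R^{-2}\So\one_{U_R}$. Summing over all balls and using $|w|\le\So|\phi|$,
\[
\|D^2w\|_1\lesssim q+\sum_R(|\phi|,\psi_R)\le q+\sum_R\|\psi_R\|_q .
\]
By \eqref{layer}, $\|\psi_R\|_\infty\lesssim1$. By \eqref{reg} and $|U_R|\lesssim R^2$, also $\|\psi_R\|_1=R^{-2}\int_{U_R}\So1\lesssim R^{\theta-1/2}$. Hence $\sum_R\|\psi_R\|_q\lesssim\sum_{j\ge0}2^{-j(\theta-1/2)/q}\lesssim q$. \qed
\end{proof}

\begin{theorem}[global reliability]\label{th:rel}
Let $0<\lambda\le1$ and let $(\bar\ysf,\bar\psf,\bar\usf)$ solve \eqref{opt}. Let $\bar\usf_\T\in L^\infty(\Omega)$ and let $\bar\ysf_\T,\bar\psf_\T\in\V(\T)$ satisfy \eqref{disc}. Then
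\begin{equation}\label{relp}
\|e_{\bar\psf}\|_\infty+\lambda\|e_{\bar\usf}\|_\infty\lesssim\E_\ysf+\E_\usf+\big(\ell_\T+\lambda^{-1/3}\min\{\ell_\T,\ell_\lambda\}\big)\E_\psf
\end{equation}
and
\begin{equation}\label{rel}
\|(e_{\bar\ysf},e_{\bar\psf},e_{\bar\usf})\|_\Omega\lesssim\big(\lambda^{-1}\ell_\T+\lambda^{-4/3}\min\{\ell_\T,\ell_\lambda\}\big)\,\E .
\end{equation}
The hidden constants depend only on $\Omega$ and the shape regularity of $\T$.
\end{theorem}
\begin{proof}
The argument has three steps.

\step1 As in \cite{AORS}, we compare with $\tilde\usf=\Pi(-\bar\psf_\T/\lambda)$ and with the exact solutions for the discrete right hand sides. Let
\[
r_\ysf=\So(\fsf+\bar\usf_\T)-\bar\ysf_\T,\qquad r_\psf=\So(\bar\ysf_\T-\ysf_\Omega)-\bar\psf_\T,\qquad r_\usf=\tilde\usf-\bar\usf_\T .
\]
Then $e_{\bar\ysf}=r_\ysf+\So e_{\bar\usf}$ and $e_{\bar\psf}=r_\psf+Q$, where $Q=\So e_{\bar\ysf}\in\mathbb W$. Consequently,
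\begin{equation}\label{Qeq}
(\Delta Q,\Delta w)+(\tilde\usf-\bar\usf,w)=-(r_\ysf,\Delta w)+(r_\usf,w)\qquad\forall w\in\mathbb W .
\end{equation}
Set $V=(\tilde\usf-\bar\usf)/e_{\bar\psf}$ where $e_{\bar\psf}\ne0$, and $V=0$ elsewhere. Since $\Pi$ is nondecreasing and $1$-Lipschitz, $0\le V\le\lambda^{-1}$ and $\tilde\usf-\bar\usf=V(Q+r_\psf)$. Taking $w=Q$ in \eqref{green} and $w=G$ in \eqref{Qeq} yields
\begin{equation}\label{repr}
Q(x_0)=-(r_\ysf,\Delta G)+(r_\usf,G)-(VG,r_\psf).
\end{equation}

\step2 We apply Theorem~\ref{th:green} with $\Lambda=\lambda^{-1}$. By Lemma~\ref{le:Lq} with $q=2$, the first two terms in \eqref{repr} are $\lesssim\E_\ysf+\E_\usf$ in modulus. By \eqref{poisson}, the third is $\lesssim\lambda^{-1/3}\ell_\T\E_\psf$. Alternatively, interpolation between the $L^1$ and $L^2$ bounds for $VG$, followed by Lemma~\ref{le:Lq}, gives
\[
|(VG,r_\psf)|\le\|VG\|_{q'}\|r_\psf\|_q\lesssim\lambda^{-1/3-1/(3q)}\,q\,\E_\psf .
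\]
For $q=1+\ell_\lambda$ this is $\lesssim\lambda^{-1/3}\ell_\lambda\E_\psf$. As $x_0$ is arbitrary and $\|r_\psf\|_\infty\lesssim\ell_\T\E_\psf$, the bound for $e_{\bar\psf}$ in \eqref{relp} follows.

\step3 We have $\lambda\|e_{\bar\usf}\|_\infty\le\|e_{\bar\psf}\|_\infty+\lambda\E_\usf$, which completes \eqref{relp}. Finally, $\|e_{\bar\ysf}\|_\infty\lesssim\ell_\T\E_\ysf+\|e_{\bar\usf}\|_\infty$ by \eqref{poisson} and \eqref{reg}, and this gives \eqref{rel}. \qed
\end{proof}

For the adjoint state, which determines the active sets, the same argument gives a bound in which $\lambda$ does not appear.

\begin{corollary}[a bound uniform in $\lambda$]
Under the assumptions of Theorem~\ref{th:rel},
\[
\|e_{\bar\psf}\|_\infty\lesssim\E_\ysf+\E_\usf+\ell_\T\E_\psf+(\bbsf-\asf)^{1/3}(\ell_\T\E_\psf)^{2/3}.
\]
\end{corollary}
\begin{proof}
Let $\varepsilon=\|r_\psf\|_\infty$. If $\varepsilon=0$, use \eqref{repr}. Otherwise put $F=\tilde\usf-\bar\usf$ and $\Lambda=(\bbsf-\asf)/\varepsilon$. Where $|Q|>\varepsilon$ we have $FQ\ge0$, and we set $V'=F/Q$ and $r'=0$. Elsewhere we set $V'=\Lambda$ and $r'=F/\Lambda-Q$. Then $F=V'(Q+r')$ with $0\le V'\le\Lambda$ and $|r'|\le2\varepsilon$. So \eqref{repr} holds with $V'$, $r'$ and the Green's function of $V'$, and its last term is $\lesssim\Lambda^{1/3}\varepsilon$. It remains to apply \eqref{poisson}. \qed
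\end{proof}

\begin{remark}[efficiency]
The estimator has not been changed, so the efficiency results of \cite[Section 5]{AORS} still apply. Those for $\E_\ysf$ and $\E_\psf$ hold up to data oscillation, with constants independent of $\lambda$. The control term satisfies $\E_\usf\le\|e_{\bar\usf}\|_\infty+\lambda^{-1}\|e_{\bar\psf}\|_\infty$, and it vanishes for the variational discretization.
\end{remark}

\section{A posteriori error analysis: sharpness}

In this section $\T$ belongs to a quasi-uniform family, $h=\max_Th_T$, and constants may also depend on the quasi-uniformity. For the role of the logarithm in the Poisson problem we refer to \cite{DK}, and to \cite{Kopteva} for a priori estimates.

\begin{theorem}[lower bound for the reliability constant]\label{th:sharp}
Let $\asf=0<\bbsf$. There is $\lambda_0>0$ with the following property. If $\lambda\le\lambda_0$ and $h\le\lambda^4$, then there are $\fsf,\ysf_\Omega\in L^\infty(\Omega)$, depending on $\lambda$ and $\T$, for which the solution of \eqref{disc}--\eqref{vi} satisfies $\E_\ysf=\E_\usf=0$ and
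\[
\|e_{\bar\usf}\|_\infty\gtrsim\big(\lambda^{-1}\ell_\T+\lambda^{-4/3}\big)\,\E>0 .
\]
\end{theorem}
\begin{proof}
It suffices to treat $\bbsf=\infty$. The continuous and discrete problems are then positively homogeneous in the data and have bounded solutions, so multiplying the data by a small constant makes any given upper bound inactive. We decrease $\lambda_0$ whenever necessary.

\step1 Fix a ball $D$ with $\bar D\subset\Omega$, and let $x_0$ be a vertex of $\T$ within distance $h$ of its center. Put $\kappa=\ell_\T+\lambda^{-1/3}\lesssim h^{-1/12}$. Let $\xi\in\V(\T)$ be the nodal interpolant of $\kappa\max\{1-h^{-1/2}|x-x_0|,0\}$. Then
\[
\xi\ge0,\qquad\xi(x_0)=\kappa,\qquad\|\nabla\xi\|_\infty\lesssim\kappa h^{-1/2},\qquad\|\xi\|_1\lesssim\kappa h .
\]
Let $\{\phi_i\}$ be the nodal basis of $\V(\T)$. Let $\{\phi_i^*\}$ be a biorthogonal system, with each $\phi_i^*$ supported in one element and $\|\phi_i^*\|_\infty\lesssim h^{-d}$. For $g=\sum_i(\nabla\xi,\nabla\phi_i)\phi_i^*$, the Galerkin approximation of $\So g$ is $\xi$. Moreover $\|g\|_\infty\lesssim\kappa h^{-3/2}$, so $\eta(g)\lesssim\kappa h^{1/2}\lesssim1$.

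Let $\varphi_T\in H_0^2(T)$ be the squared product of the barycentric coordinates of $T$, scaled to have mean value one on $T$. For matrices $A_T$ with $|A_T|\le\sqrt d$, to be chosen below, set $\gamma=\sum_TA_T:D^2\varphi_T$. This function is orthogonal to $\V(\T)$ and $\|\gamma\|_\infty\lesssim h^{-2}$, so $\eta(\gamma)\lesssim1$.

We take $\fsf=-\xi/\lambda$ and $\ysf_\Omega=g-\gamma$. The solution of \eqref{disc}--\eqref{vi} is then $(\bar\ysf_\T,\bar\psf_\T,\bar\usf_\T)=(0,-\xi,\xi/\lambda)$. Hence $\E_\ysf=\E_\usf=0$ and $\E\lesssim1$. By \eqref{opt},
\begin{equation}\label{ep}
e_{\bar\psf}=\So\gamma+\So^2\bar\usf+\varrho,\qquad\varrho=\xi-\So g-\So^2\bar\usf_\T,\qquad\lambda\bar\usf=\max\{\xi-e_{\bar\psf},0\}.
\end{equation}
By \eqref{reg} and duality, $\So^2$ is bounded from $L^1(\Omega)$ to $L^\infty(\Omega)$. With \eqref{poisson} this gives
\[
\|\varrho\|_\infty\lesssim\kappa^2h^{1/2}+\kappa h/\lambda\lesssim h^{1/3}\le\lambda^{4/3},
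\]
so that $\|\varrho\|_\infty\le\lambda$. The last identity in \eqref{ep} shows that $-\lambda e_{\bar\usf}(x_0)=\min\{\kappa,e_{\bar\psf}(x_0)\}$. It is therefore enough to choose the $A_T$ so that $e_{\bar\psf}(x_0)\gtrsim\kappa$; that $\E>0$ then follows from \eqref{rel}.

\step2 Suppose that $\ell_\T\ge\lambda^{-1/3}$. Let $\mathcal G$ be the Green's function of $-\Delta$ with pole $x_0$. It differs from the fundamental solution by a harmonic function, so in $D$
\[
|D^2\mathcal G(x)|\ge c|x-x_0|^{-d}-C,\qquad|D^3\mathcal G(x)|\lesssim|x-x_0|^{-d-1}.
\]
Let $\T'$ consist of the elements $T\subset D$ with $\dist(T,x_0)\ge h$. For $T\in\T'$ put $I_T=\int_T\varphi_TD^2\mathcal G$, and choose $A_T$ of norm one with $A_T:I_T=|I_T|$. Set $A_T=0$ for the other elements. Then
\[
\So\gamma(x_0)=\sum_{T\in\T'}|I_T|\ge\sum_{T\in\T'}\int_T\big(|D^2\mathcal G|-Ch|x-x_0|^{-d-1}\big)\ge c|\log h|-C .
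\]
Since $\So^2\bar\usf\ge0$, it follows from \eqref{ep} that $e_{\bar\psf}(x_0)\gtrsim\ell_\T\gtrsim\kappa$.

\step3 Suppose that $\ell_\T<\lambda^{-1/3}$, and put $\delta=\lambda^{1/3}$. Fix a closed $(d-1)$-dimensional disc in the relative interior of a face of $\Omega$. Let $L\subset\Omega$ be the cylinder over this disc between the heights $\delta$ and $2\delta$. Take $A_T=I$ if $T\subset L$, and $A_T=0$ otherwise. Then $\So\gamma=-\varphi$ with $\varphi=\sum_{T\subset L}\varphi_T$, and $\int_L\varphi\gtrsim\delta$.

Outside $L$, \eqref{ep} gives $e_{\bar\psf}\ge-\lambda$ and hence $0\le\bar\usf\le\bar\usf_\T+1$. Thus $\int_{\Omega\setminus L}\bar\usf\lesssim1$. On $L$ it gives $\varphi\le\lambda\bar\usf+\So^2\bar\usf+\lambda$, and integrating over $L$ we find
\[
\delta\lesssim\lambda\int_L\bar\usf+(\bar\usf,\So^2\one_L)+\lambda\delta .
\]
By \eqref{layer}, $\So^2\one_L\lesssim\delta^2\So1$. This is $\lesssim\delta^2$ in $\Omega$, and it is $\lesssim\delta^3=\lambda$ on $L$ because $\So1$ is smooth up to the disc. Hence $\delta\lesssim\lambda\int_L\bar\usf+\delta^2$, and so $\int_L\bar\usf\gtrsim\delta^{-2}$.

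Finally, $\mathcal G\gtrsim1$ in $D$, and $\So\one_D\gtrsim\delta$ on $L$ by Hopf's lemma. Therefore
\[
\So^2\bar\usf(x_0)\gtrsim\int_D\So\bar\usf=(\bar\usf,\So\one_D)\gtrsim\delta\int_L\bar\usf\gtrsim\lambda^{-1/3}.
\]
As $\varphi(x_0)=0$, we conclude from \eqref{ep} that $e_{\bar\psf}(x_0)\gtrsim\lambda^{-1/3}\gtrsim\kappa$. \qed
\end{proof}

Because $\E_\usf=0$ in this example, it applies to the variational discretization as well. Its desired state oscillates on the scale of the mesh. Theorem~\ref{th:sharp} thus concerns the constant that is valid for all data, and it does not exclude better bounds for particular data.

\end{document}
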